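# Sample Complexity of Multi-task Reinforcement Learning with Irreversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-complexity guarantees for transfer among a finite set of unknown Markov decision processes (MDPs) rely on the agent being able to return to the states that tell the MDPs apart. We study what transfer can achieve when actions may be irreversible. An agent faces a sequence of $H$-step tasks, each an unlabeled copy of one of $C$ unknown MDPs. We assume nothing about diameter, mixing, resets, separation or task frequencies, and $C$ is unknown. For fixed accuracy and discount factor, we prove that $\tilde O(C\sqrt H)$ mistakes per task suffice, apart from a polynomial overhead that grows only logarithmically with the number of tasks. The numbers of states and actions enter the per-task bound only through a logarithm. We also prove that $\sqrt H$ cannot be improved, even with two MDPs and arbitrarily many tasks. The upper bound is statistical: our algorithm is not computationally efficient.

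## 1 INTRODUCTION

An agent that has tutored many students or treated many patients should need little exploration with the next one. Brunskill and Li [2013] made this precise for tasks drawn from a small set of unknown MDPs. Their agent explores its early tasks exhaustively and clusters them. It then identifies each later task by repeatedly visiting a few informative states. The resulting per-task sample complexity does not depend on the size of the state–action space.

Both stages require that every state can be reached quickly from every other. Brunskill and Li single out this bound on the diameter as their major assumption. They later remark that it looks hard to avoid, although single-task theory does not need it [Brunskill and Li, 2015]. The assumption fails in the motivating applications, since a lesson cannot be untaught and a surgery cannot be undone. Without it, a state may be seen only once per task, and the MDPs may be unidentifiable from any amount of data.

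In this paper we show that transfer survives in this setting, and we find its price. For every set of $C$ MDPs and every sequence of tasks from that set, the average number of mistakes per task falls to $\tilde O(C\sqrt H)$ after polynomially many tasks. None of the five assumptions of the original analysis is needed. A matching lower bound in $H$ shows that a bound independent of both the task length and the state space is impossible without a diameter.

## 2 PRELIMINARIES

All MDPs have $S$ states, $A$ actions and discount factor $\gamma\in(0,1)$. An MDP is a kernel $M(r,s'\mid s,a)$ with rewards in $\{0,1\}$. Rewards in $[0,1]$ reduce to this case by randomized rounding. We write $V^*$ and $Q^*$ for the optimal value functions, and $\Delta(s,a)=V^*(s)-Q^*(s,a)$ for the gap.

There are $T$ tasks, each a single trajectory of $H$ steps. An *instance* consists of a list $\theta=(M_1,\dots,M_C)$, of length $|\theta|=C$, together with a type $c\le C$ and a start state for each task. These are arbitrary, so independently drawn tasks are covered by averaging. The agent knows $S,A,T,H,\gamma$ and an accuracy $\epsilon\in(0,1]$. It is told neither $C$, nor $\theta$, nor the types.

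We use the sample complexity of exploration [Kakade, 2003]. An agent is a deterministic function of its history and a random seed. Let $V^{\mathbf A_u}$ be its expected discounted return from step $u$ of a task, given the history and the seed. For this definition, the agent repeats a fixed action after step $H$. Step $u$ is a *mistake* if $V^*(s_u)-V^{\mathbf A_u}>\epsilon$ in the MDP of that task. One could instead condition on the history alone. We call this the *history-only* convention and treat it as well.

The notation $\lesssim$ hides absolute constants. Mutual information is denoted by $I(\cdot\,;\cdot)$. We write $\mathrm{Hel}(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, which is at most $\mathrm{KL}(P\|P')$. Other facts about $\mathrm{Hel}$ are collected in Lemma 7 in the appendix.

## 3 MULTI-TASK RL WITHOUT A DIAMETER

Since the models may be unidentifiable, the agent does not try to recover them. It learns until no experiment would tell it much more about $\theta$, and then acts on what it knows. We first describe the agent for a given prior over instances. Section 3.3 explains how the prior is removed.

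Write $m=(\theta,c)$ for the list together with the current type, and $M_m$ for the $c$-th model of $\theta$. The parameters are

$$\eta=\frac{\epsilon(1-\gamma)^2}{16},\qquad h=\Big\lceil\frac{\ln(1/\eta)}{1-\gamma}\Big\rceil,\qquad \alpha=\frac{\eta}{12h},\qquad k=\lceil\alpha\sqrt H\rceil,$$

$$J=\lceil H/k\rceil,\qquad \tau=\frac1{SAH},\qquad \lambda=(\tau/H)^8,\qquad \iota=\ln(2SAH).$$

**Algorithm 1** Multi-task agent for a finitely supported prior

For each task:

1. Observe the start state. Let $\nu$ be the posterior law of $m$.
2. If some deterministic $H$-step policy has $I(\theta;\text{trajectory})>\lambda^2/2$ under $\nu$, run it.
3. Otherwise run Algorithm 2.

**Algorithm 2** Median-Model-RL

For each epoch $j=1,\dots,J$:

1. Let $\mu$ be $\nu$ conditioned on the transcript of the earlier epochs. Let $\bar M$ be the median model of $\mu$.
2. Make $k$ *moves*. A move is empty if fewer than $h$ steps remain. Otherwise, draw $m'\sim\mu$ and a uniform $n\in\{1,\dots,h\}$.
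   - If $m'$ is far at the current state, *explore*: follow its witness for $n$ steps.
   - If not, take one step with an optimal action of $\bar M$.

After the last epoch fewer than $h$ steps remain, and they are played arbitrarily.

### 3.1 PROBE TASKS

A task handled by line 2 of Algorithm 1 is a *probe*. Each probe yields an inverse-polynomial amount of information about $\theta$, so there are few of them. The other tasks are *regular*. In a regular task, the plausible lists predict nearly the same trajectories under each fixed policy. They may still contain very different MDPs.

### 3.2 REGULAR TASKS

The *median model* is chosen separately at each $(s,a)$. For each kernel $K=M_m(\cdot\mid s,a)$ with $\mu(m)>0$, let $\rho(K)$ be the least radius of a closed ball around $K$, in the metric $\sqrt{\mathrm{Hel}}$, with $\mu$-mass above $1/2$. Then $\bar M(\cdot\mid s,a)$ is such a kernel with the smallest $\rho(K)$.

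We call $m$ *far* at $s$ if some deterministic policy started at $s$ has $h$-step trajectory laws in $M_m$ and $\bar M$ that differ by more than $\eta$ in total variation. We fix one such policy and call it the *witness*. When fewer than $h$ steps remain, no $m$ counts as far.

### 3.3 ADDITIONAL ALGORITHM DETAILS

Transcripts include the draws $(m',n)$. If a transcript has probability zero, Algorithm 2 sets $\mu=\nu$, so it can be continued from any transcript in any MDP. The *position* is the current state together with the number of elapsed steps. Within an epoch, the rule for a move depends on earlier moves only through the position.

To remove the prior, we restrict transition probabilities to a fine grid. There are then finitely many instances and finitely many deterministic agents. Our final agent is an optimal mixed strategy in the finite game specified in the proof of Theorem 1.

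## 4 ANALYSIS

Our main result places no restriction on the MDPs.

**Theorem 1** *There is an agent whose expected total number of mistakes, for every $C$ and every instance with $C$ MDPs, is at most*

$$T\cdot O\!\left(\frac{C\sqrt H\,\ln(2SAH)\ln^4(1/\eta)}{\epsilon^3(1-\gamma)^{10}}\right)+\tilde O\!\left(\frac{CS^{18}A^{17}H^{33}}{\epsilon(1-\gamma)^2}\right).$$

*Here $\tilde O$ hides one logarithm of $STH/\eta$. The bound also holds under the history-only convention.*

We have not optimized the exponents other than that of $H$ in the first term. For fixed $\epsilon$ and $\gamma$, the long-run fraction of mistaken steps is small once $H\gg C^2\iota^2$. A single-task learner needs $H\gg SA$ in the worst case.

The proof has two main ideas. First, in all but $\tilde O(C)$ epochs of a regular task, a statistic of $\tilde O(C)$ bits captures everything the epoch reveals about $m$, up to an inverse-polynomial error (Lemma 3). Second, so short a statistic can depend strongly on only a few moves, which forces the true model to be far at only a few moves (Lemmas 4 and 5). Up to factors depending on $\epsilon$ and $\gamma$, an exceptional epoch costs $k$ and any other epoch costs $\tilde O(C)$. Balancing $Ck$ against $CH/k$ gives $C\sqrt H$.

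The theorem is trivial unless $C\le H$ and $\alpha\sqrt H\ge1$, so we assume both. Then $k\le2\alpha\sqrt H$, $J\le\min(H,2\sqrt H/\alpha)$ and $kJ\le2H$. Call a step *poor* if its gap exceeds $\epsilon(1-\gamma)/4$.

**Lemma 1** *(a) If a task has $X$ steps with gap above $\epsilon(1-\gamma)/2$, its expected number of mistakes is at most $(\mathbb EX+(1-\gamma)^{-1})/(8\eta)$.*

*(b) If at least $h$ steps remain and $m$ is not far at $s$, an optimal action of $\bar M$ at $s$ is not poor in $M_m$.*

Proof. (a) Under either convention, $V^*(s_u)-V^{\mathbf A_u}$ is the conditional mean of $\sum_{i\ge0}\gamma^i\Delta(s_{u+i},a_{u+i})$. Let $\chi_v$ indicate that $v>H$ or that step $v$ has gap above $\epsilon(1-\gamma)/2$. Gaps are at most $1/(1-\gamma)$. So at a mistake, the conditional mean of $\sum_i\gamma^i\chi_{u+i}$ exceeds $\epsilon(1-\gamma)/2$. Sum over $u\le H$ and take expectations.

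(b) Every deterministic policy started at $s$ has values in the two models within $(\eta+\gamma^h)/(1-\gamma)\le2\eta/(1-\gamma)$ of each other. The same then holds for each $Q^*(s,a)$. The gap is therefore at most $4\eta/(1-\gamma)=\epsilon(1-\gamma)/4$. □

The next lemma shows that the median model is accurate whenever a transcript reveals little about $m$. There is no loss in the length of the transcript. We write $\mathbb E_m$ for an average over $m\sim\mu$.

**Lemma 2** *Fix a policy with a transcript $\omega$ of bounded length. Let $P_m$ and $R$ be the laws of $\omega$ in $M_m$ and $\bar M$, and let $P=\mathbb E_mP_m$. Then*

$$\mathrm{Hel}(P,R)\le\mathbb E_m\mathrm{Hel}(P_m,R)\lesssim I(m;\omega).$$

Proof. The first inequality is convexity. For the second, fix $m$ and $(s,a)$, and let $K$ and $\bar K$ be the kernels of $M_m$ and $\bar M$ there. The balls defining $\rho(K)$ and $\rho(\bar K)$ intersect, so $\sqrt{\mathrm{Hel}(K,\bar K)}\le2\rho(K)$. By minimality of $\rho(K)$,

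$$\mu\big\{m':\mathrm{Hel}(K,M_{m'}(\cdot\mid s,a))\ge\tfrac14\mathrm{Hel}(K,\bar K)\big\}\ge\tfrac12.\tag{1}$$

Along a fixed transcript, let $U(M,M')=\sum_i\mathrm{Hel}(M(\cdot\mid s_i,a_i),M'(\cdot\mid s_i,a_i))$. We claim that

$$\min\{1,U(M_m,\bar M)\}\le16\,\mathbb E_{m'}\min\{1,U(M_m,M_{m'})\}.$$

This is immediate if the set $\{m':U(M_m,M_{m'})\le1\}$ has mass below $3/4$. Otherwise that set meets each set in (1) in mass at least $1/4$, and summing over $i$ gives the claim.

Average the claim over $m$ and $\omega\sim P_m$, and apply Lemma 7(c) to both sides:

$$\mathbb E_m\mathrm{Hel}(P_m,R)\lesssim\mathbb E_{m,m'}\mathrm{Hel}(P_m,P_{m'})\le4\,\mathbb E_m\mathrm{Hel}(P_m,P)\le4I(m;\omega).\qquad\square$$

Lemmas 3–6 concern one regular task, with $m\sim\nu$ and $|\theta|\le H$. Let $\bar C=\mathbb E_\nu|\theta|$, and let $x_j$ be the transcript of the first $j$ epochs. For any randomized policy with transcript $X$, conditioning on its seed shows that $I(\theta;X)\le\lambda^2/2$. Pinsker's inequality gives

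$$\sum_\theta\nu(\theta)\,\big\|\Pr(X\in\cdot\mid\theta)-\Pr(X\in\cdot)\big\|_1\le\lambda.\tag{2}$$

The idea of the next lemma is as follows. Given $\theta$, the span of the possible final posteriors on the type can shrink at most $|\theta|$ times. While it does not shrink, two transcripts that predict the same future must give the same posterior. By (2), any one typical list $\theta'$ can decide whether they predict the same future.

**Lemma 3** *There are functions $y_j=y_j(x_j)$, each with at most $e^L$ values for some $L\lesssim\bar C\iota$, such that*

$$\delta_j=\big\|\Pr(x_j\in\cdot\mid m,x_{j-1},y_j)-\Pr(x_j\in\cdot\mid x_{j-1},y_j)\big\|_1$$

*satisfies $\sum_{j=1}^J\Pr[\delta_j>\tau]\lesssim\bar C\iota$.*

Proof. *Step 1: the statistic.* Fix $j$, write $x$ for $x_j$, and let $p(x)$ be its final position. Let $b^\theta_x$ be the law of $c$ given $(\theta,x)$, chosen arbitrarily where undefined. Let $F^{\theta,c}_x$ be the law of the remaining epochs when Algorithm 2 is continued from $x$ in $M_{(\theta,c)}$. For $d\in\mathbb R^{|\theta|}$, define the seminorms

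$$\|d\|_{\theta,x}=\Big\|\sum_cd(c)F_x^{\theta,c}\Big\|_1,\qquad \|d\|_{\theta,p}=\sum_{\tilde x}\Pr(\tilde x\mid p)\,\|d\|_{\theta,\tilde x}.$$

Here $\Pr(\cdot\mid p)$ is the law of $x_j$ given only its final position. Both seminorms are at most $\|d\|_1$.

Consider the policy that runs $j$ epochs to obtain $x$, draws $\tilde x\sim\Pr(\cdot\mid p(x))$, and continues as if its transcript were $\tilde x$. Given $(\theta,x)$, the pair consisting of $\tilde x$ and the continuation has law

$$f_\theta(x)=\Pr(\tilde x\mid p(x))\sum_cb_x^\theta(c)F^{\theta,c}_{\tilde x}.$$

Consequently, whenever $p(x)=p(x')=p$,

$$\|f_\theta(x)-f_\theta(x')\|_1=\|b^\theta_x-b^\theta_{x'}\|_{\theta,p}.\tag{3}$$

Let $f(x)$ be the law of the same pair given $x$ alone, and put $e_\theta(x)=\|f_\theta(x)-f(x)\|_1$. Both $\Pr(x\mid\theta)e_\theta(x)$ and $\Pr(x)e_\theta(x)$ are at most

$$\|\Pr(x\mid\theta)f_\theta(x)-\Pr(x)f(x)\|_1+|\Pr(x\mid\theta)-\Pr(x)|.$$

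By (2), $e_\theta(x)$ has mean at most $2\lambda$, both under the joint law of $(\theta,x)$ and under the product of its marginals. Markov's inequality then gives a fixed list $\theta'$ with $|\theta'|\le3\bar C$ and $\mathbb Ee_{\theta'}(x)\le6\lambda$.

Let $y_j(x)$ consist of $p(x)$ and the vector $b^{\theta'}_x$ rounded down to multiples of $\lambda/|\theta'|$. It has at most $S(H+1)(1+H/\lambda)^{3\bar C}$ values, as required.

Call $(\theta,x_{j-1},y_j)$ the *cell*, and let $x'$ be a conditionally independent copy of $x$ given the cell. Then $(\theta,x')$ has the same law as $(\theta,x)$. Put $b=b^\theta_x$, $b'=b^\theta_{x'}$ and $d=b'-b$. Applying (3) to both $\theta$ and $\theta'$ gives

$$\mathbb E\|d\|_{\theta,p(x)}\le\mathbb E\big[e_\theta(x)+e_\theta(x')+e_{\theta'}(x)+e_{\theta'}(x')\big]+\lambda\le17\lambda.\tag{4}$$

*Step 2: passing to the actual continuation.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to $\|\cdot\|_{\theta,p}$ modulo its null space, obtaining vectors $v_i$. If $\Pr(x\mid p)>0$, then $\|\cdot\|_{\theta,x}$ vanishes on that null space, so

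$$\xi:=\|d\|_{\theta,x}\le W_0\,\|d\|_{\theta,p},\qquad W_0=\sum_i\|v_i\|_{\theta,x}.$$

Under the product law, $W_0$ has mean at most $\bar C$. By (2), under the joint law $W_0$ exceeds $\sqrt{\bar C/\lambda}$ with probability at most $\sqrt{\bar C\lambda}+\lambda$. Since $\xi\le2$, (4) gives

$$\mathbb E\xi\lesssim\sqrt{\bar C\lambda}.\tag{5}$$

*Step 3: most epochs are stable.* Write $b_j=b^\theta_{x_j}$ and define

$$G_j=\mathbb E[b_Jb_J^\top\mid\theta,x_j]+\lambda\,\mathrm{Id},\qquad Z_j=G_j\oplus\big(\mathrm{diag}(b_j)+\lambda\,\mathrm{Id}\big).$$

Given $\theta$, the block-diagonal matrices $Z_j$ form a martingale of dimension $2|\theta|$, with eigenvalues in $[\lambda,1+\lambda]$. Call epoch $j$ *stable* if $Z_j\succeq Z_{j-1}/2$.

Let $\psi_i$ be the eigenvalues of $Z_{j-1}^{-1}Z_j$. Their sum has conditional mean $2|\theta|$, and one of them is below $1/2$ in an unstable epoch. Hence

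$$\mathbb E[\ln\det Z_{j-1}-\ln\det Z_j]=\mathbb E\sum_i(\psi_i-1-\ln\psi_i)\ge\tfrac16\Pr[j\text{ unstable}].$$

Telescoping gives

$$\sum_j\Pr[j\text{ unstable}]\le12\,\bar C\ln(1+1/\lambda).\tag{6}$$

*Step 4: stability forces $b'\approx b$.* Suppose that epoch $j$ is stable for $(\theta,x)$. Nothing is assumed about $x'$. Put $g(c)=d(c)/(b(c)+\lambda)$. The two blocks of the stability condition give

$$\|g\|_1\le W_1:=|\theta|+2\sum_c\frac{b'(c)}{b_{j-1}(c)+\lambda},\qquad d^\top G_j^{-1}d\le W_2:=2d^\top G_{j-1}^{-1}d.$$

Given $(\theta,x_{j-1})$, both $b$ and $b'$ have mean $b_{j-1}$ and second-moment matrix at most $G_{j-1}$. Thus $\mathbb EW_1\le3\bar C$ and $\mathbb EW_2\le8\bar C$.

Hold $g$ fixed and average over the continuation of $x$ given $\theta$. By Bayes' rule and the identity $g(c)b(c)=d(c)-\lambda g(c)$, the mean of $|\langle g,b_J\rangle|$ equals $\|d-\lambda g\|_{\theta,x}\le\xi+\lambda W_1$. Also $|\langle g,b_J\rangle|\le W_1$ and $W_1\ge1$. Therefore $g^\top G_jg\le W_1^2(\xi+2\lambda)$. Two applications of Cauchy–Schwarz yield

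$$\|d\|_1^2\le(1+|\theta|\lambda)\langle g,d\rangle\le2W_1\sqrt{W_2(\xi+2\lambda)}.$$

Take square roots, apply Hölder's inequality with exponents $2,4,4$, and use (5):

$$\mathbb E\big[\mathbf 1_{\rm stable}\|d\|_1\big]\lesssim\bar C\lambda^{1/8}.\tag{7}$$

*Step 5: conclusion.* Call a cell *good* if the epoch is stable with conditional probability at least $1/2$. The other cells have total probability at most $2\Pr[j\text{ unstable}]$.

Condition on a good cell. Let $\bar b$ be the mean of $b$, and $b^\circ$ its mean given stability. Since $x'$ is independent of $x$,

$$\mathbb E\|b'-\bar b\|_1\le2\,\mathbb E\|b'-b^\circ\|_1\le4\,\mathbb E\big[\mathbf 1_{\rm stable}\|d\|_1\big].$$

The left side is the $\ell_1$ distance between the joint law of $(c,x)$ in the cell and the product of its marginals. It therefore equals the mean of $\|\Pr(x\in\cdot\mid c,\text{cell})-\Pr(x\in\cdot\mid\text{cell})\|_1$.

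Removing $\theta$ from the second conditioning costs at most $\lambda$ on average, by Pinsker's inequality and $I(\theta;x\mid x_{j-1},y_j)\le\lambda^2/2$. So (7) gives $\mathbb E[\mathbf 1_{\rm good}\delta_j]\lesssim\bar C\lambda^{1/8}=\bar C\tau/H$. Hence

$$\Pr[\delta_j>\tau]\lesssim\Pr[j\text{ unstable}]+\bar C/H.$$

Sum over $j$ and use (6). □

For the next two lemmas, fix an epoch $j$ and condition on $x_{j-1}$. Let $\omega=(z_1,\dots,z_k)$ be its moves, let $y=y_j$, and define $P_m$, $P$ and $R$ as in Lemma 2. Put

$$I=\mathbb E_m\mathrm{KL}(P_m\|P),\qquad\beta=\Pr[\delta_j>\tau\mid x_{j-1}],\qquad\Lambda=SA\sqrt H.$$

For a sequence of transitions, let $\ell_m$ be the product of their probability ratios $M_m/\bar M$. Thus $\ell_m(\omega)=P_m(\omega)/R(\omega)$. We show that this ratio stays near one even when one move is heavily reweighted in a way that depends on $m$.

**Lemma 4** *Let $w_{m,t}\ge0$ be functions of $z_{\le t}$ with*

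$$w_{m,t}\le h\Lambda,\qquad\mathbb E_mw_{m,t}\le h,\qquad\mathbb E_R[w_{m,t}\mid z_{<t}]\le1.$$

*Then*

$$\sum_{t=1}^k\mathbb E_m\mathbb E_R\big[w_{m,t}\mathbf 1\{|\ln\ell_m(\omega)|>3\alpha\}\big]\lesssim hL+k\Big(\beta+\frac{hI}{\alpha^2}+\frac{h\Lambda\tau}{\alpha}\Big).$$

Proof. Let $\mathcal B_m$ be the set of $y$ for which $P_m(y)=0$, or $|\ln(P_m(y)/P(y))|>\alpha$, or $\|P_m(\cdot\mid y)-P(\cdot\mid y)\|_1>\tau$. We use the factorization

$$\ell_m(\omega)=\frac{P(\omega)}{R(\omega)}\cdot\frac{P_m(y)}{P(y)}\cdot\frac{P_m(\omega\mid y)}{P(\omega\mid y)}.$$

If $|\ln\ell_m(\omega)|>3\alpha$, one of three events occurs.

The first event is $|\ln(P(\omega)/R(\omega))|>\alpha$. It does not depend on $m$, and by Lemmas 2 and 7(b) its $R$-probability is $\lesssim I/\alpha^2$. It contributes $\lesssim khI/\alpha^2$.

The second event is $y\in\mathcal B_m$. Lemma 7(b) gives $\mathbb E_mP_m(\mathcal B_m)\lesssim\beta+I/\alpha^2$. By Lemmas 2 and 7(a), the same bound holds for $\mathbb E_mR(\mathcal B_m)$. Let $\kappa_t=\mathrm{KL}(R(y\mid z_{\le t})\,\|\,R(y\mid z_{<t}))$, which does not depend on $m$. By Lemma 7(a),

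$$R(\mathcal B_m\mid z_{\le t})\le2R(\mathcal B_m\mid z_{<t})+2\kappa_t.$$

So move $t$ contributes at most $2\mathbb E_mR(\mathcal B_m)+2h\,\mathbb E_R\kappa_t$. By the chain rule, $\sum_t\mathbb E_R\kappa_t$ is the entropy of $y$ under $R$, which is at most $L$.

The third event is that neither of the first two occurs, but $|\ln(P_m(\omega\mid y)/P(\omega\mid y))|>\alpha$. For $y\notin\mathcal B_m$, its probability under $P(\cdot\mid y)$ is at most $\tau/(1-e^{-\alpha})$. On this event $R\le e^\alpha P$, so it contributes $\lesssim kh\Lambda\tau/\alpha$. □

A far model has a witness, but Algorithm 2 may follow that witness with exponentially small probability. The next proof therefore recovers the likelihood ratio of the witness one transition at a time, from paths that the algorithm does cover.

**Lemma 5** *Let $\Phi=\sum_{t=1}^k\mathbb E_mR(m\text{ is far at the start of move }t)$. Then*

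$$\Phi\lesssim\frac{h^2}{\eta}\Big(L+\frac{k(\beta+I)}{\alpha^2}+\frac{k}{\alpha\sqrt H}\Big).$$

Proof. Fix $t$ and draw $z_{<t}\sim R$. For $i\le h$, let $q_m^i(s,a)$ be the probability that the witness of $m$, run in $\bar M$ from the current state, has $(s,a)$ as its $i$-th state–action pair. Set $q^i_m=0$ if $m$ is not far, and let $\bar q^i=\mathbb E_mq^i_m$.

For a far $m$, draw the following objects in $\bar M$.

- Draw a witness path $e_1,\dots,e_h$, where $e_i=(s_i,a_i,r_i,s_{i+1})$.
- For each $i$, draw $\sigma_i$, consisting of moves $t+1,\dots,k$ of the epoch, started from the position reached after $e_i$.
- For each $i$, draw $m_i\sim\mu$ and the first $i-1$ transitions $v_i$ of its witness. Condition this joint draw on $m_i$ being far and on its $i$-th pair being $(s_i,a_i)$.

Given the witness path, these draws are independent. They define $2h-1$ epoch transcripts:

$$\omega_i^+=\big(z_{<t},\,(m_i,\,i,\,v_ie_i),\,\sigma_i\big)\quad(1\le i\le h),$$

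$$\omega_i^-=\big(z_{<t},\,(m_i,\,i-1,\,v_i),\,\sigma_{i-1}\big)\quad(2\le i\le h).$$

In each, the middle entry is an exploring move with the indicated index, length and transitions.

Restricted to the event that $m$ is far, the law of $\omega_i^\pm$ has a density with respect to $R$. The density is $h\,q_m^i(s,a)/\bar q^i(s,a)$ if $z_t$ is an exploring move of the right length, and zero otherwise. Here $(s,a)$ is the $i$-th pair of the witness followed in $z_t$. This pair is determined by $z_{\le t}$ because witnesses are deterministic.

Set the density to zero wherever $q^i_m>\Lambda\bar q^i$. It then satisfies all three conditions of Lemma 4. Averaged over $m$, the probability that the witness path meets a discarded pair is at most

$$\sum_{i,s,a}\mu\{m:q_m^i(s,a)>\Lambda\bar q^i(s,a)\}\le hSA/\Lambda.$$

Say that the construction *fails* if the witness path meets a discarded pair, or some $\omega_i^\pm$ has $|\ln\ell_m|>3\alpha$, or $\ell_m(z_{<t})>e^\alpha$. By Lemmas 2 and 7(b), the last event has average probability $\lesssim I/\alpha^2$. Note that $SA/\Lambda=\Lambda\tau=1/\sqrt H$. Applying Lemma 4 to each of the $2h-1$ transcripts gives

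$$\sum_t\mathbb E_m\Pr[m\text{ far, failure}]\lesssim h^2\Big(L+\frac{k(\beta+I)}{\alpha^2}+\frac{k}{\alpha\sqrt H}\Big).\tag{8}$$

Let $Y=\ell_m(e_1,\dots,e_h)\,\ell_m(\sigma_h)$. If the construction does not fail, all factors below are positive. The prefixes $v_i$ cancel and the continuations telescope:

$$\ell_m(z_{<t})\,Y=\ell_m(\omega_1^+)\prod_{i=2}^h\frac{\ell_m(\omega_i^+)}{\ell_m(\omega_i^-)}.$$

In that case $Y\ge e^{-6h\alpha}\ge1-\eta/2$.

On the other hand, $\ell_m(\sigma_h)$ has mean at most one given the witness path. For every $z_{<t}$ at which $m$ is far, Jensen's inequality gives

$$\mathbb E(1-Y)_+\ge\mathbb E\big(1-\ell_m(e_1,\dots,e_h)\big)_+>\eta,$$

since the middle term is the total variation distance attained by the witness. So $Y<1-\eta/2$ with conditional probability at least $\eta/2$. The left side of (8) is therefore at least $\eta\Phi/2$. □

**Lemma 6** *The expected number of poor steps in a regular task is $\lesssim\bar Ch^4\iota\sqrt H/\eta^2$.*

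Proof. By Lemma 1(b), a poor step in an epoch either belongs to an exploring move or is taken where the true $m$ is far. The expected number of such steps is at most $\mathbb E_m\mathbb E_{P_m}\varphi_m$, where

$$\varphi_m=\sum_{t=1}^k\big(\mathbf 1\{m\text{ far at move }t\}+h\,\mu\{m'\text{ far at move }t\}\big)\le2hk.$$

Since $\mathbb E_m\mathbb E_R\varphi_m=(h+1)\Phi$, Lemmas 2 and 7(a) bound this by $O(h\Phi+hkI)$.

Now average over $x_{j-1}$ and sum over epochs. By Lemma 3, the terms $\beta$ sum to $O(\bar C\iota)$. The terms $I$ sum to $I(m;x_J)\le\lambda^2/2+\mathbb E\ln|\theta|\le\bar C$. Including the last $h$ steps, Lemma 5 gives a total of order at most

$$h+\frac{h^3}{\eta}\Big(J\bar C\iota+\frac{k\bar C\iota}{\alpha^2}+\frac{kJ}{\alpha\sqrt H}\Big)\lesssim\frac{h^3\bar C\iota\sqrt H}{\eta\alpha}.$$

Substituting $\alpha=\eta/(12h)$ completes the proof. □

It remains to count the probes and remove the prior.

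Proof. (of Theorem 1) Let $N=\lceil ST^2H^2/(\eta(1-\gamma))\rceil$. Let $\mathcal I$ be the finite set of instances with $|\theta|\le H$ whose kernel entries are multiples of $1/N$.

Run Algorithm 1 with any prior on $\mathcal I$. The entropy of $\theta$ is at most $\ln H+2S^2A\ln(N+1)\,\mathbb E|\theta|$. By the chain rule, the expected number of probes is at most $2/\lambda^2$ times this entropy. Each probe has at most $H$ poor steps. Lemma 6 covers the regular tasks, and the posterior mean $\bar C$ averages to $\mathbb E|\theta|$. The expected total number of poor steps is therefore at most $B\,\mathbb E|\theta|$, where

$$B=O\Big(\frac{Th^4\iota\sqrt H}{\eta^2}+\frac{HS^2A\ln(N+1)}{\lambda^2}\Big)$$

does not depend on the prior.

Consider the finite game in which one player picks a deterministic agent and the other picks an instance in $\mathcal I$. The first player pays the expected number of poor steps minus $B|\theta|$. We have shown that every mixed strategy of the second player has a reply with payment at most zero. By von Neumann's minimax theorem, one randomized agent has at most $B|\theta|$ poor steps in expectation on every instance in $\mathcal I$.

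Finally, take an arbitrary instance with $C\le H$ models. Round each kernel to the grid, moving it by at most $S/N$ in total variation. The law of the whole run moves by at most $THS/N\le1/(TH)$. Each gap moves by at most $2S/(N(1-\gamma)^2)\le\epsilon(1-\gamma)/8$. The expected number of steps with true gap above $\epsilon(1-\gamma)/2$ is thus at most $BC+1$.

By Lemma 1(a), the expected number of mistakes is at most $(BC+1+T/(1-\gamma))/(8\eta)$. This is the stated bound, since $\lambda^{-2}=(SAH^2)^{16}$. □

## 5 LOWER BOUND

The factor $\sqrt H$ cannot be removed by any number of tasks. Our example has two equally likely, well-separated MDPs, but infinite diameter.

**Theorem 2** *Let $C=2$ and $A=3$, with types drawn independently and uniformly. Fix any $T$ and any agent.*

*(a) For all $H\ge1$, $S\ge2$, $\gamma\in(0,1)$ and $\epsilon<1/4$, some pair of MDPs forces at least $\frac T2\min(S-1,\lfloor\sqrt H\rfloor)$ mistakes in expectation.*

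*(b) Let $H\ge4$, $d=\lceil\log_4H\rceil$, $S=(d+1)\lfloor\sqrt H\rfloor+1$, $\gamma=1-1/(4d)$ and $\epsilon<1/(32d)$. Under the history-only convention, some pair forces at least $\frac T2(\lfloor\sqrt H\rfloor-1)$ mistakes in expectation.*

Proof. (a) Let $n=\min(S-1,\lfloor\sqrt H\rfloor)$. Use states $1,\dots,n+1$, starting at $1$. Action $0$ stays in place and has mean reward $3/4$. At a state $i\le n$, actions $1$ and $2$ *depart* to $i+1$ and have mean reward $1/2$. There is one exception: at a special state $i^*\le n$, in type $c\in\{1,2\}$, action $c$ pays $1$ and action $3-c$ pays $0$. At state $n+1$ all actions behave like action $0$. With $v=3/(4(1-\gamma))$, we have $V^*\ge v$ everywhere and $V^*(i^*)\ge v+1/4$.

A task departs from $i^*$ at most once, so its type affects at most one reward. That reward is a fair coin independent of the past. Hence the joint law of the seed and the history of all tasks does not depend on $i^*$.

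Until the agent leaves $i^*$, the type is uniform given the history and seed. Afterwards, the type is irrelevant. Averaged over the type, every future step has mean reward at most $3/4$. So the average of $V^{\mathbf A_u}$ is at most $v$, and at most $v-1/4$ if step $u$ is a departure. Every departure and every step at $i^*$ is therefore a mistake with conditional probability at least $1/2$.

In each task, the agent either departs $n$ times or spends all $H$ steps in $\{1,\dots,n\}$. In the second case it spends $H/n\ge n$ steps at a uniformly random $i^*$, on average. Some $i^*$ thus gives at least $Tn/2$ mistakes in expectation.

(b) Let $n=\lfloor\sqrt H\rfloor$, and replace each state $i\le n$ by a corridor $(i,0),\dots,(i,d)$. Action $0$ returns to $(i,0)$ with mean reward $3/4$. Actions $1$ and $2$ advance along the corridor with mean reward $3/4-1/(8d)$. From $(i,d)$ they depart as in (a), to the start of the next corridor or to state $n+1$.

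Since $\gamma^d\ge3/4$, we have $V^*\ge v+1/16$ throughout corridor $i^*$. Call a step in a corridor *committed* if, given the history, the agent plays $1$ or $2$ with probability at least $1/4$. At such a step the type-average of $V^{\mathbf A_u}$ is at most $v-1/(32d)$. As before, committed steps and steps in corridor $i^*$ are mistakes with conditional probability at least $1/2$.

Each departure ends a run of $d+1$ consecutive plays of $1$ or $2$, and these runs are disjoint. The expected number of such runs in a task with no committed step is at most $H4^{-(d+1)}\le1$. The count in (a) now gives $(n-1)/2$ mistakes per task. □

Under either convention, no per-task bound of the form $H^{1/2-a}\,\mathrm{poly}(C,1/\epsilon,1/(1-\gamma),\ln(SAH))$ with $a>0$ is possible.

Now fix $A\ge3$, $C\ge2$, $\epsilon<1/4$ and $\gamma$. Theorems 1 and 2(a), together with the single-task bound $\tilde O(SA)$ [Szita and Szepesvári, 2010], show that the optimal long-run number of mistakes per task is

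$$\tilde\Theta\big(\min\{\sqrt H,\,S\}\big).$$

## 6 RELATED WORK

The closest work is that of Brunskill and Li [2013]. They assume a minimum task probability, a known bound on $C$, a separation gap, a bounded diameter, and tasks long enough to visit every state–action pair. In return, their per-task bound has no polynomial dependence on $H$, and they guard against negative transfer. Brunskill and Li [2015] and Nguyen and Mehta [2023] allow adversarial task sequences but keep the diameter and separation. Nguyen and Mehta observe that non-communicating MDPs can hide the states needed for clustering. Theorem 2 gives a mistake lower bound for all agents, whether or not they cluster. Kausik et al. [2023] learn mixtures from shorter trajectories under mixing and separation.

When the $C$ models are known, Lattimore et al. [2013] obtain $\tilde O(C/(\epsilon^2(1-\gamma)^3))$ mistakes with no diameter. Theorem 2 shows that experience with unlabeled tasks cannot replace this knowledge. Ye et al. [2023] and Mutti and Tamar [2024] bound test-time regret in episodic tasks, given extensive access to each training task or exact knowledge of the models.

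With independently drawn tasks, our setting is a latent MDP. Learning its Bayes-optimal policy takes a number of tasks exponential in $C$ in the worst case [Kwon et al., 2021], and $\mathrm{poly}(S,A)^C$ tasks suffice for constant $C$ [Kwon et al., 2024]. Polynomial bounds are known under separation [Chen et al., 2024]. Theorem 1 is polynomial for unrestricted latent MDPs, under a different criterion. Like all bounds on the sample complexity of exploration, it judges the agent from the states it actually reaches, and so it does not imply Bayes-optimal total reward.

Several ingredients come from earlier work. Exploring when models disagree follows Kearns and Singh [2002] and Lattimore et al. [2013], and Wilson et al. [2007] use hierarchical posteriors across tasks. The information accounting follows Russo and Van Roy [2016], and the removal of the prior by minimax duality follows Bubeck et al. [2015]. The metric median is described by Hsu and Sabato [2016], and Auerbach bases appear as barycentric spanners in Awerbuch and Kleinberg [2008]. Comparing histories by their predicted futures is the viewpoint of Littman et al. [2001], and Kwon et al. [2024] also splice policies. Lemma 4 uses the entropy argument familiar from random access codes [Ambainis et al., 2002]. To our knowledge, the statistic of Lemma 3 and its use in Lemma 5 are new.

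## 7 CONCLUSIONS

We have shown that transfer among finitely many unknown MDPs does not require returning to informative states or identifying the models. Irreversibility has a worst-case cost of order $\sqrt H$ mistakes per task. This rate is reached, up to logarithms, after polynomially many tasks, and further experience cannot improve it.

Several questions remain open. Our agent is computationally inefficient and its overhead is a large polynomial. Its guarantee concerns the expected total over tasks, so it does not exclude negative transfer on an individual task. We also do not know the best dependence on $C$, $\epsilon$ and $\gamma$, or whether the rate $\min\{\sqrt H,S\}$ holds uniformly in $A$.

## A HELLINGER INEQUALITIES

Part (c) below is a discrete form of the classical bounds for the Hellinger process [Jacod and Shiryaev, 2003].

**Lemma 7** *Let $P$ and $P'$ be laws on a finite set.*

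*(a) If $0\le f\le B$, then $\mathbb E_Pf\le2\mathbb E_{P'}f+2B\,\mathrm{Hel}(P,P')$.*

*(b) For $\alpha\in(0,1]$, the event $|\ln(P/P')|>\alpha$ has probability $\lesssim\mathrm{Hel}(P,P')/\alpha^2$ under both laws.*

*(c) If $P$ and $P'$ are the transcript laws of one policy in $M$ and $M'$, and $U=U(M,M')$ is as in the proof of Lemma 2, then*

$$\tfrac16\,\mathbb E_P\min(1,U)\le\mathrm{Hel}(P,P')\le12\,\mathbb E_P\min(1,U).$$

Proof. Part (a) follows from $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. Part (b) holds because $(\sqrt P-\sqrt{P'})^2\ge(1-e^{-\alpha/2})^2\max(P,P')$ on the event.

For (c), let $U_i$ be the $i$-th term of $U$. Let $Y_i$ be the square root of the likelihood ratio $P'/P$ after $i$ transitions. Under $P$, given the past and the $i$-th action, $Y_i$ has mean $Y_{i-1}(1-U_i/2)$. Suppose the transcript is stopped after $\varrho$ transitions, where the decision to stop may use the next action. The stopped laws satisfy

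$$\mathrm{Hel}_\varrho=2-2\mathbb E_PY_\varrho=\mathbb E_P\sum_{i\le\varrho}Y_{i-1}U_i.\tag{9}$$

For the lower bound, stop when $Y_i$ first falls below $1/2$. Since $\mathbb E_P(1-Y_\varrho)^2\le\mathrm{Hel}_\varrho\le\mathrm{Hel}(P,P')$, this happens with probability at most $4\,\mathrm{Hel}(P,P')$. When it does not happen, $U\le2\sum_iY_{i-1}U_i$, and (9) completes the bound.

For the upper bound, stop just before the running sum of the $U_i$ exceeds one. Call the stopped sum $U_\circ\le\min(1,U)$. Using $\sqrt{PP'}\le P+P'/4$ in (9), and then (a),

$$\mathrm{Hel}_\varrho\le\mathbb E_PU_\circ+\tfrac14\mathbb E_{P'}U_\circ\le\tfrac32\mathbb E_PU_\circ+\tfrac12\mathrm{Hel}_\varrho.$$

Hence $\mathrm{Hel}_\varrho\le3\mathbb E_PU_\circ$. The event $U>1$ is determined by the stopped transcript, so (a) gives

$$\mathrm{Hel}(P,P')\le\mathrm{Hel}_\varrho+(P+P')(U>1)\le3\,\mathrm{Hel}_\varrho+3P(U>1)\le12\,\mathbb E_P\min(1,U).\qquad\square$$
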